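\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Shrinking Radius Makes Zero-Order Sharpness-Aware Optimization Dimension-Free:\\
Tight Query Bounds for Stationary Points of\\ Gaussian-Averaged Bounded Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-order methods fine-tune models with far fewer queries than parameters. Existing dimension-free guarantees explain this through structural assumptions, such as a bounded Hessian trace. We show that the average-case sharpness-aware objective $L_s(\theta)=\E L(\theta+su)$, $u\sim\mathcal N(0,I_d)$, needs no such assumption if the radius $s$ may shrink slightly. For every measurable loss with values in $[0,1]$, a method that lowers $s^2$ by at most a fraction $\delta\in(0,1/2]$ reaches $\E\|s\nabla L_s\|^2\le\eps^2$ in $\lceil1/(4\delta\eps^4)\rceil$ one-bit queries. Its expected objective never increases. For small $\eps$ and $d\ge\eps^{-4}$, we prove that reaching this accuracy, while raising the expected objective by at most $1/10$, takes
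\[
\Theta\big(\min\{1/\delta,\sqrt d\}\,\eps^{-4}\big)
\]
queries. The lower bound holds even with exact values and derivatives, and it includes the frozen radius $\delta=0$. On bounded losses, the same method avoids strict saddles and follows gradient flow in total variation over bounded time, at rates independent of $d$.
\end{abstract}

\section{Introduction}

Zeroth-order (ZO) optimization adapts large language models using forward passes alone \citep{malladi,dang}. The number of passes is often much smaller than the number $d$ of parameters. Worst-case theory does not predict this. The classical upper bounds grow with $d$ \citep{ghadimi,nesterov}, and on the standard function classes this growth is necessary even with exact values \citep{zhanglb,xia}. The usual explanation assumes that the Hessian has a small trace wherever the optimizer goes. That assumption is hard to check, and it does not apply to discontinuous objectives such as classification error.

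Sharpness-aware ZO methods look for parameters that remain good after a perturbation. SABO \citep{sabo} does so with a Gaussian search distribution whose covariance $\Sigma$ it updates. ZOSA \citep{zosa} removes the covariance update, keeps its perturbation scale fixed, and normalizes its steps by the spread of the sampled losses. Its stated convergence bound contains a term of order $\sqrt{d/(mT)}$ for $T$ steps with $m$ directions each. This design raises two questions. Must sharpness-aware ZO optimization pay for the dimension? What is lost when $\Sigma$ is frozen?

We answer both for the Gaussian-averaged loss $L_s(\theta)=\E L(\theta+su)$. This is the loss plus its average-case sharpness. It underlies SABO and the PAC-Bayes argument for sharpness-aware minimization \citep{dziugaite,foret}. Our method, Zero-Order Shrinking-Radius descent (ZOSR), keeps one scalar of $\Sigma$ and subtracts from it the variance that each step adds to the parameters. This cancels the Hessian trace from the analysis. We prove the following.
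\begin{itemize}
\item \textbf{Dimension-free convergence.} For every measurable loss in $[0,1]$, ZOSR reaches $\E\|s\nabla L_s\|^2\le\eps^2$ in $O(1/(\delta\eps^4))$ queries, where $\delta\le1/2$ is the fraction of $s^2$ it may spend (Theorem 4.2). For Lipschitz losses, a two-point version depends on $d$ only through the initial objective gap (Theorem 4.7).
\item \textbf{The query complexity.} For small $\eps$ and $d\ge\eps^{-4}$, reaching this accuracy on $[0,1]$-valued losses without raising the expected objective by more than $1/10$ takes $\Theta(\min\{1/\delta,\sqrt d\}\eps^{-4})$ queries (Theorem 4.3). A frozen radius therefore costs a factor of order $\sqrt d$.
\item \textbf{First-order behavior.} On bounded losses, ZOSR finds approximate second-order stationary points (Theorem 4.4). Over bounded time, its perturbed model is close in total variation to that of gradient flow (Theorem 4.5). Neither rate involves $d$, even logarithmically.
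\end{itemize}
These guarantees concern $L_s$. They do not assert stationarity of $L$ or of the worst-case sharpness-aware objective.

\section{Related Works}

Minimizing a smoothed loss from function values goes back at least to \citet{flaxman} and \citet{nesterov}. For bounded losses the one-point gradient estimator has second moment of order $d$. The standard analysis of stochastic gradient descent \citep{ghadimi} then gives $O(d\eps^{-4})$ queries for our criterion. For Lipschitz losses, \citet{lin} and \citet{chen} smooth over a ball, and at the comparable radius $s\sqrt d$ their bounds are linear in $d$. The bound of \citet{kornowski} for Goldstein stationarity is of order $\sqrt d$ at that radius.

\textbf{Dimension-Free ZO Optimization}. \citet{malladi} and \citet{yue} replace $d$ by an effective dimension of the Hessian. \citet{akiyama} needs only a pointwise bound on its trace norm, and uses the Ornstein--Uhlenbeck operator to handle step lengths that depend on the direction. \citet{peng} prove matching randomized bounds under a trace condition on a sublevel set. These results give stationarity of $L$ under a curvature assumption. Ours give stationarity of $L_s$ without one.

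\textbf{Sharpness and ZO Optimization}. \citet{wen} distinguish worst-case from average-case sharpness. \citet{zhangflat} show that two-point ZO descent on sufficiently smooth convex losses favors a small Hessian trace, at a cost polynomial in $d$. \citet{hoy} describe the isotropic random walk that normalized evolution strategies perform in flat directions. ZOSR compensates for this walk.

\textbf{Shrinking Search Distributions}. Decreasing the radius is an old idea. Gaussian homotopy does it to approach the unsmoothed problem, with ZO rates that depend on $d$ \citep{iwakiri}. Moving the first two moments of an isotropic Gaussian toward a sample, as in \citet{ollivier}, gives our update when $\|u\|^2=d$. Monotone expected improvement is known for teams of learning automata \citep{narendra}. Trading remaining variance for a random displacement of the mean is the mechanism of stochastic localization \citep{eldan}. Our contribution is the query complexity that this mechanism yields, together with the matching lower bound. We know of no earlier dimension-free rate for this task on arbitrary bounded losses.

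\section{Methodology}

Section 3.1 fixes the setting. Section 3.2 derives the update, and Section 3.3 states the three properties used in the analysis.

\begin{algorithm}[t]
\caption{ZOSR (Zero-Order Shrinking-Radius descent)}
\begin{algorithmic}[1]
\Require Parameters $\theta_0$, radius $s_0$, step $\eta\in(0,1)$, budget $T$
\For{$t=0,\dots,T-1$}
\State Draw $u_t\sim\mathcal N(0,I_d)$, a sample $\xi_t$, and $\nu_t\sim\mathrm{Unif}[0,1]$, independently
\State Query $l_t=\ell(\theta_t+s_tu_t;\xi_t)$
\State Set $a_t=-\eta$ if $l_t>\nu_t$, and $a_t=\eta$ otherwise
\State $\theta_{t+1}=\theta_t+a_ts_tu_t$
\State $s_{t+1}=s_t\sqrt{1-a_t^2}$
\EndFor
\State \Return $(\hat\theta,\hat s)=(\theta_t,s_t)$ for a uniformly random $t\in\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

\subsection{Preliminaries}

Let $L(\theta)=\E_\xi\,\ell(\theta;\xi)$ for $\theta\in\R^d$, where $\xi$ is an example or a mini-batch. For any function $F$ on $\R^d$, write
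\[
F_s(\theta)=\E F(\theta+su),\qquad u\sim\mathcal N(0,I_d).
\]
Thus $L_s(\theta)$ is the expected loss of a model drawn from $\mathcal N(\theta,s^2I_d)$. We measure stationarity by $\|s\nabla L_s(\theta)\|$, which does not depend on the units of $\theta$. Along a run, put
\[
g_t=s_t\nabla L_{s_t}(\theta_t),\qquad \Delta=L_{s_0}(\theta_0)-\inf L .
\]
The norm $\|\cdot\|$ is Euclidean on vectors and Hilbert--Schmidt on matrices and tensors. We write $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$, and $\E_t$ for the expectation given everything before step $t$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Motivation of ZOSR}

A step $asu$ adds noise of variance $a^2s^2$ to every coordinate. To second order, this raises $L_s$ by $\frac12a^2s^2\operatorname{Tr}\nabla^2L_s$. That is the term through which the dimension enters ZO rates. The heat equation
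\[
\frac{\partial L_s}{\partial(s^2)}=\frac12\operatorname{Tr}\nabla^2L_s
\]
suggests that lowering $s^2$ by $a^2s^2$ cancels it, whatever the trace may be. This gives lines 5 and 6 of Algorithm 1.

As in ZOSA, the steps are normalized. ZOSR normalizes by comparing the loss with a random threshold, which keeps the mean direction unbiased. Indeed, $\E_t[a_t\mid u_t]=\eta(1-2L(\theta_t+s_tu_t))$. The signed direction $y_t=a_tu_t/\eta$ therefore satisfies
\begin{equation}\label{eq:y}
\bar y_t:=\E_ty_t=-2g_t,\qquad \E_t[y_ty_t^\top]=I_d,\qquad \|\bar y_t\|^2\le 2/\pi .
\end{equation}
The last bound holds because $\E|\ip{e}{u_t}|=\sqrt{2/\pi}$ for every unit vector $e$.

\subsection{Understanding ZOSR's Update}

The calculation above is only a heuristic. The step has length of order $|a|s\sqrt d$, so an ordinary Taylor remainder is too large. Moreover, $a$ depends on $u$. The classical Mehler formula resolves both difficulties.

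\medskip\noindent\textbf{Property 3.1} (Expansion in the Step Size).
Let $F$ be a measurable map from $\R^d$ to a Euclidean space, either bounded or Lipschitz. Fix $\theta$ and $s>0$. Let $f=\sum_{j\ge0}f_j$ be the decomposition of $f(u)=F(\theta+su)$ by Hermite degree. For almost every $u$, simultaneously for all $|a|<1$,
\begin{equation}\label{eq:mehler}
F_{s\sqrt{1-a^2}}(\theta+asu)=\sum_{j\ge0}a^jf_j(u).
\end{equation}
There is a function $R$ with $\E R(u)^2\le\E\|f-\E f\|^2$ such that, simultaneously for all $|a|\le1/2$,
\begin{equation}\label{eq:rem}
\big\|F_{s\sqrt{1-a^2}}(\theta+asu)-F_s(\theta)-as\,DF_s(\theta)[u]\big\|\le\tfrac{2}{\sqrt3}\,a^2R(u).
\end{equation}

Since \eqref{eq:rem} holds for all $a$ at once, $a$ may depend on $u$ in any way. For the rule in Algorithm 1, the higher-order terms can only help.

\medskip\noindent\textbf{Property 3.2} (Exact Descent Identity).
Let $\ell$ be measurable with values in $[0,1]$, and let $f(u)=L(\theta_t+s_tu)$. For every $\eta\in(0,1)$,
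\begin{equation}\label{eq:descent}
\E_tL_{s_{t+1}}(\theta_{t+1})=L_{s_t}(\theta_t)-2\sum_{j\text{ odd}}\eta^j\,\E f_j^2\ \le\ L_{s_t}(\theta_t)-2\eta\|g_t\|^2 .
\end{equation}

The cancellation also applies to the gradient and Hessian of any bounded test function.

\medskip\noindent\textbf{Property 3.3} (Dimension-Free Increments).
Let $\phi:\R^d\to[0,1]$ be measurable, and let $\Psi_s=\nabla^j\phi_s$ with $j\in\{0,1,2\}$. Let $1/2\le s^2\le1$ and $0\le b\le1/4$. Suppose $y=\pm u$, where $u$ is standard Gaussian and the sign may depend on $u$. Then for every $\theta$,
\begin{equation}\label{eq:inc}
\big\|\Psi_{\sqrt{s^2-b^2}}(\theta+by)-\Psi_s(\theta)-b\,D\Psi_s(\theta)[y]\big\|_{L^2}\le Cb^2 .
\end{equation}
Moreover, $\|\Psi_s\|$, $\|D\Psi_s\|$, $\|D^2\Psi_s\|$ and $\|D\Psi_s[y]\|_{L^2}$ are at most $C$ everywhere.

\medskip
Appendix A proves the three properties.

\section{Analysis}

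\subsection{Convergence Analysis of ZOSR}

\noindent\textbf{Assumption 4.1 (Bounded Loss).} The function $\ell$ is measurable and takes values in $[0,1]$.

\medskip
This includes the classification error of any network. It requires neither continuity nor convexity.

\medskip\noindent\textbf{Theorem 4.2 (Convergence of ZOSR).}
Under Assumption 4.1, let $0<\delta\le1/2$ and $\eta=\sqrt{\delta/T}$. Then $s_t^2\ge(1-\delta)s_0^2$ for all $t\le T$, the sequence $L_{s_t}(\theta_t)$ is a supermartingale, and
\[
\E\|\hat s\nabla L_{\hat s}(\hat\theta)\|^2\le\frac{\Delta}{2\sqrt{\delta T}}\le\frac1{2\sqrt{\delta T}} .
\]

To state optimality, fix $\theta_0$, $s_0$ and $0\le\delta\le1/2$. An algorithm \emph{solves the $(\eps,\delta)$ task} on $L$ if its output satisfies
\begin{equation}\label{eq:task}
(1-\delta)s_0^2\le\hat s^2\le s_0^2,\qquad
\E\|\hat s\nabla L_{\hat s}(\hat\theta)\|^2\le\eps^2,\qquad
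\E L_{\hat s}(\hat\theta)\le L_{s_0}(\theta_0)+\tfrac1{10}.
\end{equation}
The last condition rules out reaching a plateau by destroying the model. We read $1/0$ as $\infty$.

\medskip\noindent\textbf{Theorem 4.3 (Query Complexity).}
Let $0\le\delta\le1/2$ and $0<\eps\le1$.
\begin{enumerate}
\item[(a)] One algorithm solves the $(\eps,\delta)$ task on every loss satisfying Assumption 4.1 with at most
\[
\big\lceil 2\min\{1/\delta,\sqrt d\}\,\eps^{-4}\big\rceil
\]
queries. It uses one bit from each query.
\item[(b)] There are absolute constants $c,\eps_0>0$ with the following property. Suppose $\eps\le\eps_0$ and $\max\{\delta d,\sqrt d\}\ge\eps^{-2}$. Let a randomized adaptive algorithm make at most $T$ queries and solve the task on every $C^\infty$ function $L:\R^d\to[0,1]$. Then
\[
T\ge c\min\{1/\delta,\sqrt d\}\,\eps^{-4},
\]
even if each query returns the exact value and all derivatives of $L$.
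\end{enumerate}

\noindent\textbf{Remarks:} Part (b) allows arbitrary query points, so it covers Rademacher directions, ascent steps and full covariance adaptation. If the answer is judged at the initial radius, every such method pays a factor $\sqrt d$ in the worst case. Allowing $s^2$ to fall by one percent replaces this factor by a constant. The hard losses have very large derivatives, and the proof uses the last condition in \eqref{eq:task}. Theorems 4.2 and 4.3 are proved in Appendices B.1 and B.2.

\medskip
The randomness already present in ZOSR also moves it away from saddle points.

\medskip\noindent\textbf{Theorem 4.4 (Second-Order Stationarity).}
In the setting of Theorem 4.2, let $T\ge8$ and $0<\gamma\le1$. Then
\[
\Pr\Big(\lambda_{\min}\big(s_0^2\nabla^2L_{\hat s}(\hat\theta)\big)\le-\gamma\Big)\le\frac{C\log^2(T/\delta)}{\gamma^{5/2}\,\delta^{3/4}\,T^{1/4}} .
\]

\noindent\textbf{Theorem 4.5 (ZOSR Follows Gradient Flow).}
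Under Assumption 4.1, let $x(\cdot)$ solve $\dot x=-s_0^2\nabla L_{s_0}(x)$ with $x(0)=\theta_0$. Given $\tau>0$, run ZOSR with $T\ge\max\{8,\tau^2\}$ and $\eta=\tau/(2T)$. For every measurable $\phi:\R^d\to[0,1]$,
\[
\E\big|\phi_{s_T}(\theta_T)-\phi_{s_0}(x(\tau))\big|\le\frac{Ce^{C\tau}}{\sqrt T}.
\]
In particular, for an independent standard Gaussian $u$, the law of $\theta_T+s_Tu$ is within total variation distance $Ce^{C\tau}/\sqrt T$ of $\mathcal N(x(\tau),s_0^2I_d)$.

\medskip\noindent\textbf{Remarks:} For constant $\delta$, Theorems 4.2 and 4.4 give scaled gradient at most $\eps$ and scaled curvature at least $-\gamma$, with probability $0.9$, after $O(\eps^{-4})+\tilde O(\gamma^{-10})$ queries. In Theorem 4.5, $\phi$ may be the training error, the test error, or the error on an unrelated task. Each agrees with its value under gradient flow, although the accumulated parameter noise has norm of order $s_0\tau\sqrt{d/T}$. The proofs are in Appendices B.3 and B.4.

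\medskip
Queries can be batched, as they are in ZOSA. In the batched method, round $t$ computes $m$ independent signed directions $y_{t,i}$ at $(\theta_t,s_t)$. It then sets $\theta_{t+1}=\theta_t+\eta s_t\sum_iy_{t,i}$ and $s_{t+1}^2=(1-m\eta^2)s_t^2$.

\medskip\noindent\textbf{Theorem 4.6 (Batched Queries).}
Under Assumption 4.1, let $0<\delta\le1/2$, $\eta=\sqrt{\delta/(mT)}$ and $\delta m\le cT$. The batched method satisfies
\[
\frac1T\sum_{t<T}\E\|g_t\|^2\le\frac{C}{\sqrt{\delta mT}} .
\]

Hence $O(\eps^{-2})$ rounds of $O(\eps^{-2}/\delta)$ queries reach accuracy $\eps$. This is the usual iteration count of gradient descent. Finally, boundedness can be replaced by a Lipschitz condition.

\medskip\noindent\textbf{Theorem 4.7 (Lipschitz Losses).}
Suppose every $\ell(\cdot;\xi)$ is $G$-Lipschitz, and $L$ is finite and bounded below. Let $0<\delta\le1/2$ and $\eta=\sqrt{\delta/(2T)}$. In Algorithm 1, take $a_t$ to be $-\eta w_t$ clipped to $[-1/2,1/2]$, where
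\[
w_t=\frac{\ell(\theta_t+s_tu_t;\xi_t)-\ell(\theta_t-s_tu_t;\xi_t)}{2s_tG}.
\]
Then $s_T^2\ge(1-\delta)s_0^2$ with probability at least $1-16/T$. Also $\E L_{\hat s}(\hat\theta)\le L_{s_0}(\theta_0)+4\delta s_0G$, and
\[
\E\|\nabla L_{\hat s}(\hat\theta)\|^2\le\frac{2G\Delta}{s_0\sqrt{\delta T}}+7G^2\sqrt{\frac\delta T}+\frac{16G^2}{T}.
\]

\noindent\textbf{Remarks:} Here $\Delta$ can grow with $d$ if the initial model is sensitive to Gaussian noise. For a nonnegative loss it is at most $L_{s_0}(\theta_0)$, which can be estimated by forward passes before training. No flatness is assumed at any other point. Theorems 4.6 and 4.7 are proved in Appendices B.5 and B.6.

\subsection{Generalization Error Analysis for ZOSR}

With fresh examples, Theorem 4.2 applies directly to the population loss. Now suppose that each $\xi_t$ is drawn uniformly from a training set $\mathcal S$ of $M$ i.i.d.\ examples. Write $L$ for the empirical loss and $F$ for the population loss. Each step reveals one bit about one random example, so we can combine Theorem 4.2 with the subsampling theorem of \citet{blanc}.

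\medskip\noindent\textbf{Corollary 4.8 (Multi-Pass Generalization).}
In the setting of Theorem 4.2,
\[
\big|\E[F_{\hat s}(\hat\theta)-L_{\hat s}(\hat\theta)]\big|\le\frac{\sqrt{2T}}M,
\qquad
\E\|\hat s\nabla F_{\hat s}(\hat\theta)\|^2\le\frac1{\sqrt{\delta T}}+\frac4M+\frac{16T}{M^2}.
\]

\noindent\textbf{Remark.} The gap tends to zero for $o(M)$ passes over the data. Neither bound contains the dimension or a parameter norm. The proof is in Appendix B.7.

\section{Conclusion}

For the Gaussian-averaged objective of a bounded loss, the dimension can be removed from ZO rates by spending a small fraction of the perturbation variance. In high dimension the tradeoff for task \eqref{eq:task} is $\Theta(\min\{1/\delta,\sqrt d\}\eps^{-4})$, and one scalar on a fixed schedule attains it. Our upper bounds use Gaussian directions and do not analyze ZOSA itself. We do not claim that the exponents in Theorems 4.4 and 4.7 are optimal, and we have not tested the method experimentally.

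\appendix
\section{Additional Material for Section 3}

We use standard facts about Hermite expansions \citep[Chapter 11]{odonnell}, applied coordinatewise to vector-valued maps. The components $f_j$ of $f(u)=F(\theta+su)$ are orthogonal in $L^2$. Gaussian integration by parts gives
\begin{equation}\label{eq:hermite}
f_0=F_s(\theta),\qquad f_1(u)=s\,DF_s(\theta)[u],\qquad s^{2j}\|D^jF_s(\theta)\|^2=j!\,\E\|f_j\|^2 .
\end{equation}
Mehler's formula states that, for each fixed $|a|<1$ and an independent standard Gaussian $z$,
\[
\E_zf\big(au+\sqrt{1-a^2}\,z\big)=\sum_ja^jf_j(u)\quad\text{in }L^2.
\]

\subsection{Proof of Property 3.1}

For each fixed $a$, \eqref{eq:mehler} is Mehler's formula. Since $\E\sum_j\|f_j(u)\|^2<\infty$, the sum inside the expectation is finite for almost every $u$. For such $u$, the power series converges and is continuous on $(-1,1)$. The left side of \eqref{eq:mehler} is also continuous in $a$. Almost surely the two sides agree at every rational $a$, and hence at every $a$.

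Set $R(u)^2=\sum_{j\ge2}\|f_j(u)\|^2$. Orthogonality gives the bound on $\E R^2$. By Cauchy--Schwarz,
\[
\Big\|\sum_{j\ge2}a^jf_j(u)\Big\|\le\frac{a^2}{\sqrt{1-a^2}}\,R(u).
\]
Together with \eqref{eq:hermite}, this proves \eqref{eq:rem}. \qed

\subsection{Proof of Property 3.2}

By \eqref{eq:mehler}, $L_{s_{t+1}}(\theta_{t+1})=\sum_ja_t^jf_j(u_t)$. We may take expectations term by term, because $\sum_j\eta^j\|f_j\|_{L^2}<\infty$. For even $j\ge2$ we have $a_t^j=\eta^j$, so the term has mean zero. For odd $j$ we have $\E_t[a_t^j\mid u_t]=\eta^j(1-2f(u_t))$, so the term has mean
\[
\eta^j\,\E[(1-2f)f_j]=-2\eta^j\,\E f_j^2 .
\]
Finally, $\E f_1^2=\|g_t\|^2$. \qed

\subsection{Proof of Property 3.3}

The bounds on $\Psi_s$ and its derivatives follow from \eqref{eq:hermite}, since $\E\|f_k\|^2\le1$ for every $k$ when $F=\phi$. Because $y=\pm u$, we have $\|D\Psi_s[y]\|_{L^2}=\|D\Psi_s\|$.

Let $F=\nabla^j\phi_{1/2}$, which is bounded by an absolute constant for the same reason. Let $r=\sqrt{s^2-1/4}\ge1/2$, so that $\Psi_s=F_r$. Apply \eqref{eq:rem} to $F$ at radius $r$, with $a=\pm b/r$ and the sign chosen as in $y$. Then $|a|\le1/2$ and $F_{r\sqrt{1-a^2}}=\Psi_{\sqrt{s^2-b^2}}$, which gives \eqref{eq:inc}. \qed

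\section{Additional Material for Section 4}

In B.1--B.5 we translate and rescale so that $\theta_0=0$ and $s_0=1$. We put $b_t=\eta s_t$, so that $\theta_{t+1}=\theta_t+b_ty_t$ and $s_{t+1}^2=s_t^2-b_t^2$. The symbol $O_2(\eta^2)$ denotes a term whose conditional $L^2$ norm is at most $C\eta^2$.

We twice use the Donsker--Varadhan inequality in the following form. If $X'$ has the law of $X$ and is independent of $Y$, then for nonnegative $h$,
\begin{equation}\label{eq:dv}
\E h(X,Y)\le I(X;Y)+\log\E e^{h(X',Y)} .
\end{equation}

\subsection{Proof of Theorem 4.2 and Theorem 4.3(a)}

We have $s_t^2=(1-\eta^2)^t\ge1-\eta^2T=1-\delta$. Property 3.2 gives the supermartingale claim. Summing \eqref{eq:descent} gives
\begin{equation}\label{eq:sum}
2\eta\sum_{t<T}\E\|g_t\|^2\le\Delta\le1 .
\end{equation}
Dividing by $2\eta T=2\sqrt{\delta T}$ proves Theorem 4.2. Hence $\lceil1/(4\delta\eps^4)\rceil$ queries solve the task when $\delta>0$.

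For the other term of the minimum, run Algorithm 1 without line 6, so that $s_t=1$. For $\eta^2\le1/2$,
\[
\mathrm{KL}\big(\mathcal N(0,(1-\eta^2)I_d)\,\|\,\mathcal N(0,I_d)\big)=\tfrac d2\big(-\eta^2-\log(1-\eta^2)\big)\le\tfrac d2\eta^4 .
\]
By Pinsker's inequality, $|L_1-L_{\sqrt{1-\eta^2}}|\le\sqrt d\,\eta^2/2$ everywhere. Combining this with \eqref{eq:descent},
\[
\E_tL_1(\theta_{t+1})\le L_1(\theta_t)-2\eta\|g_t\|^2+\sqrt d\,\eta^2/2 .
\]
Choose $\eta^2=1/(5\sqrt d\,T)$. The expected objective then rises by at most $1/10$ in total, and
\[
\frac1T\sum_{t<T}\E\|g_t\|^2\le\frac{1.1}{2\eta T}=0.55\Big(\frac{5\sqrt d}{T}\Big)^{1/2}.
\]
This is at most $\eps^2$ when $T\ge2\sqrt d\,\eps^{-4}$. \qed

\subsection{Proof of Theorem 4.3(b)}

Let $\kappa=\max\{\delta,d^{-1/2}\}\le1$. The hypothesis says that $\kappa d\ge\eps^{-2}$. Let $\alpha=25\eps/c_1$, where $c_1\le1$ is the absolute constant found in Step 4. By taking $\eps_0$ small, we may assume $\alpha\le1/100$ and $d\ge192$. Suppose that an algorithm solves the task with
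\begin{equation}\label{eq:few}
T\le\frac{1}{20000\,\kappa\alpha^4}.
\end{equation}
We derive a contradiction. The hard loss has a weak slope in a hidden direction, surrounded by a wall that limits the norm of the output.

\paragraph{Step 1: the instance.}
Let $v\sim\mathcal N(0,I_d/d)$, let $\psi(z)=1/(1+e^{-z})$, and let $\mathcal B=\{x:\|x\|^2\le d+10\sqrt d\}$. Define
\[
\bar L(x)=\begin{cases}\psi(\alpha\ip vx),&x\in\mathcal B,\\ 1,&x\notin\mathcal B.\end{cases}
\]
Tile $\R^d$ by cubes of a small side $\mu$. For each cube $Q$ with center $x_Q\in\mathcal B$, draw a bit $B_Q$ with mean $\bar L(x_Q)$, independently given $v$. Let $\chi_Q$ be a smooth $[0,1]$-valued function that is compactly supported in the interior of $Q$ and equals $1$ on a fraction at least $1-\mu$ of $Q$. The algorithm is run on
\[
L=1-\sum_Q(1-B_Q)\chi_Q .
\]
This function is smooth and takes values in $[0,1]$. Its value and all its derivatives at a point are determined by at most one bit $B_Q$. We reveal that bit at each query.

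Let $\omega$ be the supremum of $|L_s-\bar L_s|+\|\nabla L_s-\nabla\bar L_s\|$ over $\theta\in\R^d$ and $1/2\le s^2\le1$. We claim that $\E\omega\to0$ as $\mu\to0$, with $d$ fixed. The difference $L-\bar L$ is bounded by $1$ and supported in a fixed ball. Given $v$, its integral against any fixed continuous function has mean tending to zero, by convergence of Riemann sums. The variance also tends to zero, by independence of the bits. The Gaussian kernels and their first derivatives, indexed by $(\theta,s)$, are uniformly bounded and equicontinuous on that ball. They therefore have a finite uniform net at every scale, and the claim follows.

Fix $\mu$ so that $\E\omega\le\min\{\eps,1/200\}$. Chebyshev's inequality gives $\Pr(u\notin\mathcal B)\le0.02$, so $\bar L_1(0)\le0.51$ by symmetry. Averaging \eqref{eq:task} over the instance now gives
\begin{equation}\label{eq:bar}
\E\bar L_{\hat s}(\hat\theta)\le0.62,\qquad \E\|\hat s\nabla\bar L_{\hat s}(\hat\theta)\|\le2\eps .
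\end{equation}

\paragraph{Step 2: the output is often short.}
Let $p=\Pr_u(\hat\theta+\hat su\in\mathcal B)$. Since $\bar L_{\hat s}(\hat\theta)\ge1-p$, we have $\E p\ge0.38$. Hence $\Pr(p\ge1/4)\ge0.13/0.75>1/6$.

Given the output, $\|\hat\theta+\hat su\|^2$ has mean at least $\|\hat\theta\|^2+(1-\delta)d$ and variance at most $2d+4\|\hat\theta\|^2$. If $p\ge1/4$, Cantelli's inequality gives
\[
\|\hat\theta\|^2\le\delta d+10\sqrt d+\sqrt{6d}+\sqrt{12}\,\|\hat\theta\| .
\]
Using $\sqrt{12}\,\|\hat\theta\|\le\|\hat\theta\|^2/2+6$, we obtain $\|\hat\theta\|^2\le40\kappa d$.

\paragraph{Step 3: the output is nearly orthogonal to $v$.}
Condition on the algorithm's random seed and on the bits revealed so far. The posterior density of $v$ is the prior density times a product of logistic likelihoods, which is log-concave. The inequality of \citet{bl} says that a density $e^{-V}$ with $\nabla^2V\succeq dI_d$ has covariance at most $I_d/d$. Thus $Y=\alpha\ip v{x_Q}$ has posterior variance at most $11\alpha^2$.

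The KL divergence between Bernoulli laws with means $\psi(z)$ and $\psi(z')$ is at most $(z-z')^2/8$, because $\psi'\le1/4$. A new bit therefore carries conditional mutual information at most
\[
\E\,\mathrm{KL}\big(\mathrm{Ber}(\psi(Y))\,\|\,\mathrm{Ber}(\psi(\E Y))\big)\le\Var(Y)/8\le2\alpha^2
\]
about $v$. A repeated bit carries none. By the chain rule, $I(v;\hat\theta)\le2\alpha^2T$.

Let $n=\hat\theta/\|\hat\theta\|$, or a fixed unit vector if $\hat\theta=0$. Let $Z=\sqrt d\,\ip vn$. Inequality \eqref{eq:dv} with $h=Z^2/4$ gives $\E Z^2\le8\alpha^2T+2$. By Markov's inequality and \eqref{eq:few},
\[
\Pr\Big(Z^2>\frac1{40\kappa\alpha^2}\Big)\le320\kappa\alpha^4T+80\kappa\alpha^2\le\frac1{24}.
\]
Also $\Pr(\|v\|^2\notin[1/2,2])\le8/d\le1/24$. Combine these bounds with Step 2 and with $\kappa d\alpha^2\ge1$. With probability at least $1/12$, all of the following hold:
\begin{equation}\label{eq:good}
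p\ge\tfrac14,\qquad \alpha|\ip v{\hat\theta}|\le1,\qquad \ip vn^2\le\tfrac1{40},\qquad \tfrac12\le\|v\|^2\le2 .
\end{equation}

\paragraph{Step 4: such an output is not stationary.}
Assume \eqref{eq:good}. Write $v=\ip vn n+\beta e$, where $e\perp n$ is a unit vector and $1/2\le\beta\le\sqrt2$. Put $u_e=\ip ue$ and $u_n=\ip un$. Reversing the sign of $u_e$ preserves $\|\hat\theta+\hat su\|$. It also preserves $q=\alpha\ip v{\hat\theta}+\alpha\hat s\ip vn u_n$. Hence
\[
\hat s\,\ip{e}{\nabla\bar L_{\hat s}(\hat\theta)}
=\E_u\big[u_e\bar L(\hat\theta+\hat su)\big]
=\tfrac12\E_u\Big[\mathbf 1_{\{\hat\theta+\hat su\in\mathcal B\}}\,u_e\big(\psi(q+\alpha\hat s\beta u_e)-\psi(q-\alpha\hat s\beta u_e)\big)\Big].
\]
The last integrand is nonnegative. With probability at least $1/4-0.08-0.01>1/8$, the indicator equals $1$, $0.1\le|u_e|\le3$, and $|u_n|\le3$. On this event both arguments of $\psi$ lie in $[-2,2]$, so the integrand is at least $2\psi'(2)\alpha\hat s\beta/100$. Therefore $\|\hat s\nabla\bar L_{\hat s}(\hat\theta)\|\ge c_1\alpha$ with $c_1=\psi'(2)/3200$.

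It follows that $\E\|\hat s\nabla\bar L_{\hat s}(\hat\theta)\|\ge c_1\alpha/12>2\eps$, which contradicts \eqref{eq:bar}. So \eqref{eq:few} fails, and $T\ge c/(\kappa\eps^4)$. \qed

\subsection{Proof of Theorem 4.4}

We show that negative curvature forces large gradients soon afterwards, and then apply \eqref{eq:sum}. Using the algorithm's own noise along an unstable direction is an idea of \citet{daneshmand}.

Let $H_t=\nabla^2L_{s_t}(\theta_t)$. We have $\eta\le1/4$, and $\|H_t\|\le\sqrt2$ by \eqref{eq:hermite}, since a $[0,1]$-valued variable has variance at most $1/4$. Put
\[
n=\Big\lceil\frac{2\log(1/\eta)}{\eta\gamma}\Big\rceil,\qquad \tau=n\eta,\qquad\text{so that }1\le\tau\le\frac{3\log(1/\eta)}\gamma .
\]
Fix $t_0\le T-n$ and condition on the past at that time. Suppose $H_{t_0}e=-\lambda e$ for a unit vector $e$ and some $\lambda\ge\gamma$. Renumber the steps so that $t_0$ becomes $0$. Until the last paragraph, all expectations are conditional on this past. Define
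\[
A=\eta+\eta\sum_{i<n}\E\|g_i\|^2 .
\]
Each of $\eta\sum_{i<n}\|g_i\|_{L^2}$, $\eta\sqrt n$ and $\eta^2n$ is at most $\sqrt{\tau A}$. This follows from Cauchy--Schwarz and $\eta^2n\le1$.

\paragraph{The Hessian moves little.}
By Property 3.3, $H_{i+1}-H_i=b_i\nabla^3L_{s_i}(\theta_i)[y_i]+O_2(\eta^2)$. Split $y_i$ into its mean $-2g_i$ and a martingale difference. Summing gives
\begin{equation}\label{eq:hess}
\max_{i\le n}\|H_i-H_0\|_{L^2}\le C\sqrt{\tau A}.
\end{equation}

\paragraph{The unstable coordinate.}
Let $\zeta_i=\ip e{\nabla L_{s_i}(\theta_i)}$, so that $\ip e{\bar y_i}=-2s_i\zeta_i$. Property 3.3 gives $\zeta_{i+1}=\zeta_i+b_i\ip{H_ie}{y_i}+O_2(\eta^2)$. Equivalently,
\[
\zeta_{i+1}=(1+2\eta s_i^2\lambda)\zeta_i-\lambda b_i\ip e{y_i-\bar y_i}+r_i,
\qquad r_i=b_i\ip{(H_i-H_0)e}{y_i}+O_2(\eta^2).
\]
Use the deterministic weights $\pi_i=\prod_{k=0}^i(1+2\eta s_k^2\lambda)^{-1}\le1$. Then
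\begin{equation}\label{eq:unroll}
W-\zeta_0=\sum_{i<n}\pi_ir_i-\pi_{n-1}\zeta_n,
\qquad W=\lambda\sum_{i<n}\pi_ib_i\ip e{y_i-\bar y_i}.
\end{equation}

We first bound the right side of the identity. We have $\pi_{n-1}\le(1+\eta\gamma)^{-n}\le\eta\le\tau A$ and $|\zeta_n|\le C$. Splitting $y_i$ as before and using \eqref{eq:hess},
\[
\E\Big|\sum_{i<n}\pi_ir_i\Big|
\le\Big(2\eta\sum_{i<n}\|g_i\|_{L^2}+\eta\sqrt n\Big)\max_i\|H_i-H_0\|_{L^2}+C\eta^2n\le C\tau A .
\]

Next we bound $W$ from below. By \eqref{eq:y}, each $\ip e{y_i-\bar y_i}$ has conditional variance in $[1/3,1]$. Its fourth moment is at most $C$. Also $\pi_i\ge\exp(-2)$ whenever $i+1\le1/(\eta\lambda)$, and $2\le1/(\eta\lambda)\le n$. Hence $\E W^2\ge c\eta\lambda$. Burkholder's inequality gives $\E W^4\le C(\E W^2)^2$, and H\"older's inequality then gives $\E|W|\ge c\sqrt{\eta\gamma}$. Since $\E W=0$, we have $\E|W|\le2\E|W-\zeta_0|$. With \eqref{eq:unroll}, this shows that
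\[
A\ge c\sqrt{\eta\gamma}/\tau .
\]

\paragraph{Counting saddle times.}
Let $A_{t_0}$ denote the quantity $A$ for the starting time $t_0$, defined for every past. By Markov's inequality,
\[
\Pr(\lambda_{\min}(H_{t_0})\le-\gamma)\le C\tau\,\E A_{t_0}/\sqrt{\eta\gamma}.
\]
Each step lies in at most $n$ windows. By \eqref{eq:sum} and $\eta T=\delta/\eta\le n$, we get $\sum_{t_0\le T-n}\E A_{t_0}\le\eta T+n/2\le2n$. Bound the probability by $1$ at the remaining starting times, of which there are at most $n$. Then
\[
\frac1T\sum_{t<T}\Pr(\lambda_{\min}(H_t)\le-\gamma)\le\frac nT+\frac{C\tau n}{T\sqrt{\eta\gamma}}\le\frac{C\tau^2}{T\eta^{3/2}\gamma^{1/2}} .
\]
This also holds when $n>T$. Substituting $T\eta^{3/2}=\delta^{3/4}T^{1/4}$ and the bound on $\tau$ proves the theorem. \qed

\subsection{Proof of Theorem 4.5}

Put $\delta=\eta^2T=\tau^2/(4T)\le1/4$, and note that $\eta\le1/4$. Write $\theta_t=z_t+N_t$, where $z_0=N_0=0$ and
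\[
z_{t+1}=z_t-2\eta s_t^2\nabla L_{s_t}(\theta_t),\qquad N_{t+1}=N_t+b_t(y_t-\bar y_t).
\]
We first show that the shrinking radius compensates for $N_t$. Take $\Psi$ as in Property 3.3 and a deterministic point $x$. Set $X_t=\Psi_{s_t}(x+N_t)$ and $p_t=x+N_t-b_t\bar y_t$. Property 3.3 at $p_t$ gives
\[
X_{t+1}=\Psi_{s_t}(p_t)+b_tD\Psi_{s_t}(p_t)[y_t]+O_2(\eta^2).
\]
Since $\|\bar y_t\|\le1$, the ordinary Taylor formula gives
\[
X_t=\Psi_{s_t}(p_t)+b_tD\Psi_{s_t}(p_t)[\bar y_t]+O(\eta^2).
\]
So $X_{t+1}-X_t$ is a martingale difference of $L^2$ norm at most $C\eta$, plus $O_2(\eta^2)$. For all $t\le T$ it follows that
\begin{equation}\label{eq:invisible}
\|\Psi_{s_t}(x+N_t)-\Psi_1(x)\|_{L^2}\le C(\eta\sqrt t+\eta^2t)\le C\sqrt\delta .
\end{equation}

Let $x_t=x(2\eta t)$ and $e_t=\|z_t-x_t\|_{L^2}$. The field $\nabla L_1$ is bounded and Lipschitz, with absolute constants. Hence $x_{t+1}=x_t-2\eta\nabla L_1(x_t)+O(\eta^2)$. Apply \eqref{eq:invisible} to $\Psi_s=\nabla L_s$ at the deterministic point $x_t$. Since $\nabla L_{s_t}$ is $C$-Lipschitz,
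\[
\|\nabla L_{s_t}(\theta_t)-\nabla L_1(x_t)\|_{L^2}\le Ce_t+C\sqrt\delta .
\]
Also $1-s_t^2\le\delta$ and $\eta\le\sqrt\delta$. Therefore $e_{t+1}\le(1+C\eta)e_t+C\eta\sqrt\delta$, which gives $e_T\le C\exp(C\tau)\sqrt\delta$.

Now apply \eqref{eq:invisible} to $\Psi_s=\phi_s$ at $x_T$. Since $\phi_{s_T}$ is $C$-Lipschitz,
\[
\|\phi_{s_T}(\theta_T)-\phi_1(x_T)\|_{L^2}\le Ce_T+C\sqrt\delta\le C\exp(C\tau)/\sqrt T .
\]
The total variation bound follows because $\E\phi(\theta_T+s_Tu)=\E\phi_{s_T}(\theta_T)$ and the constants do not depend on $\phi$. \qed

\subsection{Proof of Theorem 4.6}

Condition on the start of a round and drop the index $t$. Apply the $m$ directions one at a time, lowering the squared radius by $b^2=\eta^2s^2$ each time. All squared radii stay in $[1/2,1]$. Let $L^{(i)}$ and $G^{(i)}$ be the objective and its gradient after $i$ directions, so that $sG^{(0)}=g$.

The next direction is independent of the intermediate state and has mean $-2g$. Property 3.3 therefore gives
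\[
\|\E G^{(i)}-G^{(0)}\|\le Cm\eta(\|g\|+\eta),
\qquad
\E[L^{(i+1)}-L^{(i)}]\le-2b\,\ip{\E G^{(i)}}{g}+C\eta^2 .
\]
By hypothesis, $m\eta=\sqrt{\delta m/T}$ is at most a small absolute constant. Hence $\E[L^{(i+1)}-L^{(i)}]\le-\eta\|g\|^2+C\eta^2$. Summing over all directions and rounds gives $m\eta\sum_t\E\|g_t\|^2\le1+C\delta$. Divide by $m\eta T=\sqrt{\delta mT}$. \qed

\subsection{Proof of Theorem 4.7}

Given the past and $\xi_t$, the weight $w_t$ is an odd, $1$-Lipschitz function of $u_t$. The Gaussian Poincar\'e inequality gives $\E_tw_t^2\le1$. The concentration bound $\Pr(|w_t|>x)\le2e^{-x^2/2}$ gives $\E_tw_t^4\le16$. By \eqref{eq:hermite}, $\E_t[w_tu_t]=\nabla L_{s_t}(\theta_t)/G$.

Since $(|x|-1/2)_+\le x^2/2$, clipping changes the mean step by at most
\[
\|\E_t[(a_t+\eta w_t)u_t]\|\le\big(\E_t(a_t+\eta w_t)^2\big)^{1/2}\le2\eta^2 .
\]
Apply \eqref{eq:rem} to $F=L$. The Poincar\'e inequality gives $\E R^2\le s_t^2G^2$, so $\E_t[a_t^2R(u_t)]\le4\eta^2s_tG$. Since $\|\nabla L_s\|\le G$ and $2+8/\sqrt3<7$,
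\[
\E_tL_{s_{t+1}}(\theta_{t+1})\le L_{s_t}(\theta_t)-\frac{\eta s_t}G\|\nabla L_{s_t}(\theta_t)\|^2+7\eta^2s_0G .
\]
Summing proves the bound on the objective, and also gives
\begin{equation}\label{eq:lip}
\E\sum_{t<T}s_t\|\nabla L_{s_t}(\theta_t)\|^2\le\frac{G\Delta}\eta+7\eta Ts_0G^2 .
\end{equation}

The martingale $\sum_t(w_t^2-\E_tw_t^2)$ has variance at most $16T$. So $\sum_tw_t^2\le2T$ with probability at least $1-16/T$. On that event, $s_T^2\ge s_0^2(1-\sum_ta_t^2)\ge(1-\delta)s_0^2$, and every $s_t$ is at least $s_0/\sqrt2$. Use \eqref{eq:lip} on this event and $\|\nabla L_s\|\le G$ on its complement. Substituting $\eta=\sqrt{\delta/(2T)}$ gives the stated bound. \qed

\subsection{Proof of Corollary 4.8}

We use the following case of the mutual information theorem of \citet{blanc}. Suppose that $T$ adaptively chosen binary functions are each evaluated on an independently chosen uniform element of an i.i.d.\ sample $\mathcal S$ of size $M$. Then the mutual information between $\mathcal S$ and the answers is at most $4T/M$.

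Condition on the directions, the thresholds and the output index, all of which are independent of $\mathcal S$. ZOSR then has exactly this form. Hence $I:=I(\mathcal S;(\hat\theta,\hat s))\le4T/M$. For a $[0,1]$-valued loss, the expected generalization gap is at most $\sqrt{I/(2M)}$ in absolute value \citep{xu}. Applying this to $\ell_s(\theta;\xi)$ proves the first claim.

For fixed $(\theta,s)$, let $D=\|s\nabla F_s(\theta)-s\nabla L_s(\theta)\|$. By \eqref{eq:hermite}, each vector $s\nabla\ell_s(\theta;\xi)$ has norm at most $1/2$. So $\E D\le1/(2\sqrt M)$, and replacing one example changes $D$ by at most $1/M$. McDiarmid's inequality gives
\[
\E\exp\Big(M\big(D-\tfrac1{2\sqrt M}\big)_+^2\Big)\le2 .
\]
By \eqref{eq:dv}, the value $\hat D$ of $D$ at the output satisfies
\[
\E\hat D^2\le\frac1{2M}+\frac{2(I+\log2)}M\le\frac2M+\frac{8T}{M^2}.
\]
Finally, $\|\hat s\nabla F_{\hat s}(\hat\theta)\|^2\le2\|\hat s\nabla L_{\hat s}(\hat\theta)\|^2+2\hat D^2$. Theorem 4.2, applied conditionally on $\mathcal S$, bounds the first term. \qed

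\end{document}
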